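\documentclass{amsproc}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcG}{\mathcal{G}}
\newcommand{\rk}{\operatorname{rk}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{The Algebraic Matroid of the Restricted Boltzmann Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The restricted Boltzmann machine with $n$ visible and $k$ hidden binary nodes is known to have the expected dimension. We determine its dimension after conditioning on an arbitrary set of visible states, provided $k\geq 2n-1$: the algebraic matroid of the model is the union of $k+1$ copies of the affine matroid of the $n$-cube. The formula fails for $k\leq n/2-1$, but never by more than $n$. For $n\geq 9$ we find the exact number of states, slightly more than half of the cube, that guarantees the expected dimension for all $k$. The proofs use stabilizers of Hadamard products and monomial valuations, and the formula holds for all lattice point configurations.
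\end{abstract}

\maketitle

\section{Introduction}

The dimension of an algebraic statistical model counts the parameters that can be recovered from a distribution. Its algebraic matroid holds finer information, namely how many parameters can be recovered from each subset of the probabilities. This article concerns the {\em restricted Boltzmann machine} (RBM) with $n$ visible and $k\geq 1$ hidden binary nodes. It is the set $M^k_n$ of distributions
\begin{equation}\label{eq:rbm}
p(v)\,=\,\frac1Z\,\exp(b^\top v)\prod_{i=1}^k\bigl(1+\exp(c_i+W_iv)\bigr),\qquad v\in\{0,1\}^n ,
\end{equation}
where $b\in\R^n$, $c\in\R^k$, the $W_i$ are the rows of a real $k\times n$ matrix, and $Z$ is the normalizing constant.

Cueto, Morton and Sturmfels \cite[Theorem 1.2]{CMS} proved that $M^k_n$ has the expected dimension $\min\{nk+n+k,2^n-1\}$ if $k\leq 2^{n-\lceil\log_2(n+1)\rceil}$ or $k\geq 2^{n-\lfloor\log_2(n+1)\rfloor}$. Their tropical argument packs or covers the cube with Hamming balls of radius one. Mont\'ufar and Morton \cite{MM} removed the restriction on $k$. They compared the RBM with the mixture of $k+1$ product distributions, whose dimension is known from \cite{CGG}. Antolini, Mont\'ufar and Oneto \cite{AMO} extended the comparison to toric varieties. It yields the expected dimension whenever the corresponding secant variety is known to be non-defective.

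We ask what happens when only some of the visible states are available, because the data are truncated or because the states obey a constraint. For a non-empty set $E\subseteq\{0,1\}^n$, the {\em truncated model} $M^k_E$ consists of the distributions (\ref{eq:rbm}) conditioned on $E$. Equivalently, $v$ runs over $E$ in (\ref{eq:rbm}), and this definition makes sense for every finite set $E\subset\Z^n$. The dimension of $M^k_E$ depends on the shape of $E$ as well as its size. Let $\tau_m(E)$ be the largest cardinality of a union of $m$ affinely independent subsets of $E$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $E$ be any non-empty subset of $\{0,1\}^n$, or any non-empty finite subset of $\Z^n$. If $k\geq 2n-1$ then
\begin{equation}\label{eq:main}
\dim M^k_E\,=\,\tau_{k+1}(E)-1 .
\end{equation}
If $E$ contains $2n$ disjoint affine bases of its affine span then (\ref{eq:main}) holds for all $k$. In every case, $\,0\leq \tau_{k+1}(E)-1-\dim M^k_E\leq n$.
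\end{theorem}

Thus the Hamming balls of \cite{CMS} may be replaced by arbitrary simplices, which need not be cut off by hyperplanes, and the resulting count is exact. For $k\geq 2n-1$ the theorem identifies the algebraic matroid of the RBM as the $(k+1)$-fold union of the affine matroid of the cube. Since this matroid is non-trivial up to $k\approx 2^n/(n+1)$, the range left out is short. It cannot be avoided altogether: Example \ref{ex:pentad} gives a subset of the cube for which (\ref{eq:main}) fails for all $k\leq n/2-1$. So the threshold $2n-1$ is asymptotically within a factor of four of the best possible. We do not determine the optimal threshold.

As a consequence, the theorems of \cite{CMS} and \cite{MM} survive the deletion of almost half of the states, however these are chosen.

\begin{theorem}\label{thm:half}
Let $n\geq 9$ and let $E\subseteq\{0,1\}^n$ satisfy
$$|E|\,\geq\, 2^{n-1}+\lceil 2^{n-1}/n\rceil-1 .$$
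Then $\dim M^k_E=\min\{nk+n+k,\,|E|-1\}$ for all $k$. The bound on $|E|$ cannot be lowered.
\end{theorem}

Matroid unions were studied in the additive setting by Mohammadi, Sidman and Theran \cite{MST}. They show that the union is an upper bound for the algebraic matroid of a secant variety, and they investigate when it is attained. Theorem \ref{thm:main} does not follow from a comparison with secant varieties, because these can miss the bound for arbitrarily large $k$ already when $E\subset\Z^2$ (Example \ref{ex:secant}). On the multiplicative side, Bernstein \cite{Ber} found the algebraic matroid of a Hadamard product of two linear spaces. His conjecture for more factors was disproved in \cite{ADT}.

The plan of the paper is as follows. Section~2 expresses $\dim M^k_E$ through the stabilizer of a Hadamard product, which reduces the problem to one hidden node. Section~3 studies that node and contains the main technical step, Proposition~\ref{prop:key}. The two theorems are proved in Section~4. In Section~5 we discuss invariants, identifiability and symmetric state spaces, and we give the examples mentioned above.

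\section{Truncated Models, Hadamard Products and Stabilizers}

From now on we identify a state $v\in E$ with the vector $a=(1,v)\in\Z^{n+1}$. For $F\subseteq E$ we write $\rk F$ for the dimension of the linear span of $F$. The matroid union theorem (see \cite{Edm} and \cite[Chapter 42]{Sch}) states that
\begin{equation}\label{eq:union}
\tau_m(E)\,=\,\min_{F\subseteq E}\,\bigl\{\,|E\setminus F|+m\rk F\,\bigr\}.
\end{equation}

For $x=(x_0,\ldots,x_n)$ let $x^a=x_0x_1^{v_1}\cdots x_n^{v_n}$. After exponentiating the parameters and treating $1/Z$ as a free parameter, (\ref{eq:rbm}) becomes the map
\begin{equation}\label{eq:param}
\bigl(y,x^{(1)},\ldots,x^{(k)}\bigr)\ \longmapsto\ \Bigl(\,y^a\prod_{i=1}^k\bigl(1+(x^{(i)})^a\bigr)\Bigr)_{a\in E}.
\end{equation}
We work in the torus $G=(\C^*)^E$, whose group law is the Hadamard product. Let $X_0\subseteq G$ be the subtorus of all points $(y^a)_{a\in E}$ with $y\in(\C^*)^{n+1}$. Let $X$ be the Zariski closure of the set of points of $G$ of the form $(1+x^a)_{a\in E}$. Then (\ref{eq:param}) parameterizes the closure $V^k_E$ of the product $X_0\cdot X\cdots X$, with $k$ factors $X$. We set $\rho_k(E)=\dim V^k_E$. Positive parameters are Zariski dense and sweep out the cone over $M^k_E$, so
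$$\rho_k(E)\,=\,\dim M^k_E+1 .$$
On subsets of the cube, $\rho_k$ is the rank function of the algebraic matroid of the cone over $M^k_n$.

Let $A$ be the matrix with rows $a\in E$, and let $D(x)$ be the diagonal matrix with entries $\sigma_a=x^a/(1+x^a)$. The number $\rho_k(E)$ is the generic rank of the logarithmic Jacobian of (\ref{eq:param}), which is
$$\mcA\,=\,\bigl(\,A\ |\ D(x^{(1)})A\ |\ \cdots\ |\ D(x^{(k)})A\,\bigr).$$
The rows of $\mcA$ indexed by $F$ have rank at most $(k+1)\rk F$. By (\ref{eq:union}), this gives
\begin{equation}\label{eq:chain}
\rho_k(E)\ \leq\ \tau_{k+1}(E)\ \leq\ \min\bigl\{(k+1)\rk E,\ |E|\bigr\}.
\end{equation}
Deleting rows shows that $\rho_k(F)\leq\rho_k(E)$ for $F\subseteq E$. Deleting blocks of columns shows that
\begin{equation}\label{eq:down}
\rho_k(E)=(k+1)\rk E\quad\Longrightarrow\quad\rho_j(E)=(j+1)\rk E\ \text{ for all } j\leq k .
\end{equation}

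Our lower bounds rest on the fact that a Hadamard product can lose dimension only along its stabilizer. For abelian varieties the idea goes back to Barth \cite{Barth} and Debarre \cite{Deb}; see also \cite[Lemma 4.1]{JL}. We adapt that argument to tori by taking residues.

\begin{proposition}\label{prop:stab}
Let $Y_0,\ldots,Y_k$ be irreducible closed subvarieties of a complex algebraic torus $G$, and let $V$ be the closure of $Y_0\cdots Y_k$. Let $H$ be the identity component of $\{g\in G: gV=V\}$, and let $\pi:G\to G/H$ be the quotient map. Then
$$\dim V\,=\,\dim H+\sum_{i=0}^k\dim\overline{\pi(Y_i)} .$$
\end{proposition}

\begin{proof}
The variety $\pi(V)$ is the closure of the product of the $\overline{\pi(Y_i)}$. It has dimension $\dim V-\dim H$ and its stabilizer is finite. So we may assume that $H$ is trivial. Write $G=(\C^*)^N$, and translate all tangent spaces to the identity, so that they are subspaces of $\C^N$.

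Suppose that $\dim V<\sum_i\dim Y_i$. Let $\Omega\subseteq\prod_iY_i$ be the dense open set of tuples $(y_0,\ldots,y_k)$ of smooth points whose product $z$ is a smooth point of $V$. For such a tuple we have $T_{y_i}Y_i\subseteq T_zV$ for all $i$. Fix $z$ in the image of $\Omega$. Its fiber in $\Omega$ has positive dimension, and hence receives a non-constant morphism from a smooth irreducible curve $\Gamma$. One of the components $\Gamma\to Y_i\subseteq G$ is non-constant; call it $(\gamma_1,\ldots,\gamma_N)$. Every linear form $(l_1,\ldots,l_N)$ that vanishes on $T_zV$ satisfies
$$\sum_{j=1}^N l_j\,\frac{d\gamma_j}{\gamma_j}\,=\,0\quad\text{on }\Gamma .$$
Choose a point of the smooth completion of $\Gamma$ at which some $\gamma_j$ vanishes, and take residues there. We find that the non-zero integer vector $(\operatorname{ord}\gamma_1,\ldots,\operatorname{ord}\gamma_N)$ lies in $T_zV$.

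For each $w\in\Z^N\setminus\{0\}$, the condition $w\in T_zV$ defines a closed subset of the smooth locus of $V$. These countably many subsets cover the image of $\Omega$, which contains a dense open set. As $V$ is an irreducible complex variety, one of them is the whole smooth locus. The corresponding invariant vector field $w$ is tangent to $V$, so $V$ is stable under the subgroup $\{(t^{w_1},\ldots,t^{w_N}):t\in\C^*\}$. This contradicts the triviality of $H$.
\end{proof}

To apply this to the RBM, let $\K=\C(x_0,\ldots,x_n)$ and consider the $\C$-linear map
$$\phi:\C^E\to\K^{n+1},\qquad \phi(u)\,=\,\sum_{a\in E}u_a\,\sigma_a\,a .$$
For a subspace $U\subseteq\C^E$, let $d(U)$ be the dimension of the $\K$-span of $\phi(U)$. Clearly $d(U)\leq\rk E$. The {\em support} of $U$ is the set of all $a\in E$ such that $u_a\neq0$ for some $u\in U$. We call $U$ a {\em space of relations} if $\sum_au_aa=0$ for all $u\in U$. A space of relations whose support lies in $S$ satisfies
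\begin{equation}\label{eq:relations}
\dim U\,\leq\,|S|-\rk S .
\end{equation}

\begin{corollary}\label{cor:U}
For every $E$ and $k$ there is a space of relations $U\subseteq\C^E$ with
$$\rho_k(E)\,=\,|E|-\dim U+k\,d(U).$$
\end{corollary}

\begin{proof}
Apply Proposition \ref{prop:stab} to $X_0,X,\ldots,X$, and let $U$ be the annihilator of the Lie algebra of $H$. The subtorus $X_0$ stabilizes $V^k_E$, so it lies in $H$. Hence $\pi(X_0)$ is a point and $U$ is a space of relations. The dimension of $\overline{\pi(X)}$ is the generic rank of $D(x)A$ as a map to $\C^E/U^\perp$. The transpose of this map is the restriction of $\phi$ to $U$.
\end{proof}

\section{The Rank of a Single Hidden Node}

The number $d(U)$ is the rank of the Jacobian of one hidden node, tested against $U$. In this section we show that a large space $U$ with small $d(U)$ forces many points of $E$ into a subspace of small dimension. The first step is a degeneration to initial monomials. It combines the passage to small $x^a$, which also underlies the comparison with mixtures in \cite{MM}, with a choice of weights as in tropical arguments \cite{CMS,Dra}.

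\begin{lemma}\label{lem:initial}
For every subspace $U\subseteq\C^E$ there is a set $B\subseteq E$ with $\rk B\leq d(U)$ such that the coordinate projection $U\to\C^B$ is bijective.
\end{lemma}

\begin{proof}
Choose an integer linear form $\lambda=(\lambda_0,\ldots,\lambda_n)$ that is positive and injective on $E$. Order $E$ by increasing $\lambda$, and let $B$ be the set of pivots of an echelon basis of $U$. Then $U\to\C^B$ is bijective. The basis vector $u^{(a)}$ with pivot $a$ has entry $1$ at $a$ and entry $0$ at all earlier points. Under the substitution $x_j=z^{\lambda_j}$ we get $z^{-\lambda(a)}\phi(u^{(a)})\to a$ as $z\to0$. Neither the substitution nor the limit can raise the rank, so $\rk B\leq d(U)$.
\end{proof}

The set $B$ may be much smaller than the support of $U$. To use (\ref{eq:relations}) we must bound the rank of the entire support. This requires the following lemma on rational functions.

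\begin{lemma}\label{lem:partition}
Let $\mcG\subset\K$ be a finite-dimensional $\C$-subspace, and let $E'\subseteq E$. For each $a\in E'$ let $g_a,h_a\in\mcG$ be given, not both zero, and set
$$P_a=g_a+h_a,\qquad Q_a=x^{-a}g_a+x^ah_a .$$
Then $E'$ can be partitioned into at most $\dim\mcG$ classes such that, within each class, the pairs $(P_a,Q_a)\in\K^2$ are linearly independent over $\C$.
\end{lemma}

\begin{proof}
Order $\Z^{n+1}$ lexicographically. Every $a\in E$ is positive, since its first coordinate is $1$. Let $\nu$ be the valuation on $\K$ that sends a non-zero polynomial to its smallest exponent vector, with $\nu(0)=\infty$. Elements with distinct finite valuations are linearly independent over $\C$. Hence $\nu$ takes at most $\dim\mcG$ finite values on $\mcG$. We label each $a\in E'$ with one such value $\gamma$ according to the following table, whose last two columns follow from the definitions.
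$$
\begin{array}{c|c|c|c|c}
\text{type}&\text{condition}&\text{label }\gamma&\nu(P_a)&\nu(Q_a)\\ \hline
\text{I}&\nu(g_a)<\nu(h_a)+2a&\nu(g_a)&>\gamma-2a&=\gamma-a\\
\text{II}&\nu(g_a)=\nu(h_a)+2a&\nu(g_a)&=\gamma-2a&\geq\gamma-a\\
\text{III}&\nu(g_a)>\nu(h_a)+2a&\nu(h_a)&=\gamma&=\gamma+a
\end{array}
$$
Suppose there is a non-trivial linear relation among the pairs with a fixed label $\gamma$, and consider the points that occur in it with non-zero coefficient. If all of them have type III, then their $Q_a$ have distinct finite valuations, which is impossible. Otherwise, let $a$ be the largest one among those of type I or II. If $a$ has type I, then $\nu(Q_a)<\nu(Q_{a'})$ for every other point $a'$ in the relation. If $a$ has type II, then $\nu(P_a)<\nu(P_{a'})$ for every such $a'$. In both cases the term indexed by $a$ cannot cancel.
\end{proof}

We say that $E$ is {\em $m$-sparse} if $|F|\leq m\rk F$ for all $F\subseteq E$. In that case every complex subspace $N\subseteq\C^{n+1}$ contains at most $m\dim N$ points of $E$. By (\ref{eq:union}), the $m$-sparse sets are the unions of $m$ independent sets.

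\begin{proposition}\label{prop:key}
Let $E$ be $(k+1)$-sparse, let $U\subseteq\C^E$ be a subspace, and set $d=d(U)$. If $\,\dim U>kd\,$ and $\,k\geq 2d-1$, then the support of $U$ has rank $d$.
\end{proposition}

\begin{proof}
Since $U\neq0$, Lemma \ref{lem:initial} gives $d\geq1$. The hypothesis $k\geq 2d-1$ is equivalent to $kd+1-d>(k+1)(d-1)$. By sparsity,
\begin{equation}\label{eq:star}
\text{every set of at least $kd+1-d$ points of $E$ has rank at least $d$.}
\end{equation}
In particular, the set $B$ of Lemma \ref{lem:initial} spans a subspace $N\subseteq\C^{n+1}$ of dimension exactly $d$. Put $F=E\cap N$ and $s=|F|-\dim U$. The projection $U\to\C^F$ is injective, and $|F|\leq(k+1)d$. Hence
\begin{equation}\label{eq:s}
0\leq s\leq d-1\qquad\text{and}\qquad|F|\geq kd+1+s .
\end{equation}
The support $S$ of $U$ contains $B$, so it suffices to prove $S\subseteq F$. We assume the contrary and derive a contradiction in three steps.

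\smallskip
{\em Step 1: Degeneration to $F$.}
Since $N$ is defined over $\mathbb{Q}$, there is an integer linear form $\lambda$ that vanishes on $N$ and at no point of $E\setminus F$. Let $\ell\geq1$ be the minimum of $|\lambda(a)|$ over $a\in S\setminus F$, let $\Lambda\subseteq S\setminus F$ be the set where it is attained, and let $\epsilon_a=\pm1$ be the sign of $\lambda(a)$. The substitution $x_j\mapsto z^{\lambda_j}x_j$ embeds $\K$ into the field of Laurent series $\K((z))$, so it preserves ranks of matrices. It fixes $\sigma_a$ for $a\in F$. It sends $\sigma_a$ to $z^{\lambda(a)}x^a+\cdots$ if $\lambda(a)>0$, and to $1-z^{-\lambda(a)}x^{-a}+\cdots$ if $\lambda(a)<0$. For $u\in U$ it therefore sends $\phi(u)$ to
\begin{equation}\label{eq:expand}
\phi_z(u)\,=\,\phi_0(u)+z^{\ell}\sum_{a\in\Lambda}u_a\,x^{\epsilon_aa}\,\epsilon_aa+O(z^{\ell+1}),
\end{equation}
where
$$\phi_0(u)=\sum_{a\in F}u_a\sigma_aa+\mu(u)\qquad\text{and}\qquad\mu(u)=\sum_{\lambda(a)<0}u_aa\ \in\ \C^{n+1}.$$

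Setting $z=0$ shows that the $\K$-span of $\phi_0(U)$ has dimension at most $d$. Setting also $x_0=0$ shows that $\mu:U\to\C^{n+1}$ has rank at most $d$. So its kernel $U'$ has dimension at least $kd+1-d$. Apply Lemma \ref{lem:initial} and (\ref{eq:star}) to the isomorphic image of $U'$ in $\C^F$. It follows that $\phi_0(U')$ spans $N_\K=N\otimes\K$. This space already has dimension $d$, so it contains all of $\phi_0(U)$. Consequently $\mu(U)\subseteq N$. Applying $\lambda$ to (\ref{eq:expand}) now gives
\begin{equation}\label{eq:R}
\lambda(\phi_z(u))\,=\,\ell\,z^{\ell}R(u)+O(z^{\ell+1}),\qquad\text{where}\quad R(u)=\sum_{a\in\Lambda}u_a\,x^{\epsilon_aa}.
\end{equation}
The monomials in $R$ are distinct and $\emptyset\neq\Lambda\subseteq S$. Hence $R$ is not identically zero on $U$.

\smallskip
{\em Step 2: The first-order condition.}
Choose $u^1,\ldots,u^d\in U$ such that the vectors $\phi_0(u^i)$ form a basis of $N_\K$. Some maximal minor of the vectors $\phi_z(u^i)$ is then a unit in $\K[[z]]$. Since $\phi_z(U)$ spans a space of dimension $d$, Cramer's rule gives, for each $u\in U$, power series $f_i\in\K[[z]]$ with $\phi_z(u)=\sum_if_i\,\phi_z(u^i)$. Taking constant terms, and then using (\ref{eq:R}), we obtain
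$$\phi_0(u)=\sum_if_i(0)\,\phi_0(u^i)\qquad\text{and}\qquad R(u)=\sum_if_i(0)\,R(u^i).$$
Let $\eta:N_\K\to\K$ be the $\K$-linear form defined by $\eta(\phi_0(u^i))=R(u^i)$. Then $\eta\circ\phi_0=R$, that is,
\begin{equation}\label{eq:eta}
\sum_{a\in F}u_a\,\sigma_a\,\eta(a)\,+\,\eta(\mu(u))\,=\,R(u)\qquad\text{for all }u\in U .
\end{equation}
In particular $\eta\neq0$. Let $N_0$ be the kernel of the $\C$-linear map $\eta|_N:N\to\K$, and let $\delta$ be its codimension in $N$. We have $1\leq\delta\leq d$.

\smallskip
{\em Step 3: Even and odd parts.}
Write $f=f^++f^-$ for the decomposition of $f\in\K$ into its even and odd parts under $x_0\mapsto-x_0$. All monomials $x^{\pm a}$ with $a\in E$ are odd. For $a\in F$ define
$$g_a=\bigl(\sigma_a\,\eta(a)\bigr)^+\qquad\text{and}\qquad h_a=\bigl((1-\sigma_a)\,\eta(a)\bigr)^+ .$$
The identity $x^{-a}\sigma_a=1-\sigma_a$ implies $x^{-a}g_a=((1-\sigma_a)\eta(a))^-$ and $x^ah_a=(\sigma_a\eta(a))^-$. Therefore
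\begin{equation}\label{eq:PQ}
g_a+h_a=\eta(a)^+\qquad\text{and}\qquad x^{-a}g_a+x^ah_a=\eta(a)^- .
\end{equation}
The $\C$-space $\mcG_0=\{\eta(w)^+:w\in N\}$ has dimension at most $\delta$. Let $\mcG$ be the $\C$-span of $\mcG_0$ and all $g_a$. By (\ref{eq:PQ}) it contains all $h_a$. Since $R(u)$ is odd, the even part of (\ref{eq:eta}) says that $\sum_{a\in F}u_ag_a\in\mcG_0$ for all $u\in U$. The image of $U$ in $\C^F$ has codimension $s$, so $\dim\mcG\leq\delta+s$.

For $a\in F\setminus N_0$ we have $\eta(a)\neq0$, so $g_a$ and $h_a$ are not both zero. We apply Lemma \ref{lem:partition} to $E'=F\setminus N_0$. By (\ref{eq:PQ}), the pairs $(P_a,Q_a)$ lie in the $\C$-space $\{(\eta(w)^+,\eta(w)^-):w\in N\}$, whose dimension is $\delta$. Thus each class has at most $\delta$ points, and $|F\setminus N_0|\leq\delta(\delta+s)$. Together with (\ref{eq:s}) and the sparsity bound for $N_0$, this gives
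$$kd+1+s\ \leq\ |F|\ \leq\ (k+1)(d-\delta)+\delta(\delta+s).$$
We rearrange, and use $d-1-s\geq0$ and $\delta\geq1$, to get
$$(k+1)\,\delta\ \leq\ \delta(\delta+s)+(d-1-s)\ \leq\ \delta(\delta+d-1).$$
Hence $k+1\leq\delta+d-1\leq 2d-1$, contrary to the hypothesis.
\end{proof}

\section{The Truncated Model and its Dimension}

We now combine Corollary \ref{cor:U} with the results of Section~3. Throughout, $E\subset\Z^n$ is finite and non-empty, and $r=\rk E\leq n+1$. We start with a bound that is valid for every number of hidden nodes.

\begin{lemma}\label{lem:allk}
Either $\rho_k(E)=(k+1)r$, or there is a set $B\subseteq E$ with $\rk B<r$ and $\rho_k(E)\geq|E\setminus B|+k\rk B$.
\end{lemma}

\begin{proof}
Let $U$ be as in Corollary \ref{cor:U}. If $d(U)=r$, then (\ref{eq:relations}) with $S=E$ gives $\rho_k(E)\geq(k+1)r$, and equality holds by (\ref{eq:chain}). If $d(U)<r$, then the set $B$ of Lemma \ref{lem:initial} has the stated properties.
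\end{proof}

\begin{corollary}\label{cor:slack}
Suppose that $|F|\leq(|E|/r-1)\rk F$ for all $F\subseteq E$ with $\rk F<r$. Then $\rho_k(E)=\min\{(k+1)r,|E|\}$ for all $k$.
\end{corollary}

\begin{proof}
In the second case of Lemma \ref{lem:allk}, put $\theta=(\rk B)/r$. The hypothesis gives $\rho_k(E)\geq(1-\theta)|E|+\theta(k+1)r$, which is at least the stated minimum.
\end{proof}

A subset of $\{0,1\}^n$ of rank $j\geq1$ projects injectively to some $j-1$ coordinates, so it has at most $2^{j-1}$ points. Since $2^{j-1}/j$ is non-decreasing,
\begin{equation}\label{eq:cube}
|F|\,\leq\,\frac{2^{n-1}}{n}\,\rk F\qquad\text{for all }F\subseteq\{0,1\}^n\text{ with }\rk F\leq n .
\end{equation}
For $n\geq4$ we have $2^{n-1}/n\leq2^n/(n+1)-1$, so Corollary \ref{cor:slack} applies to the full cube. The cases $n\leq3$ are covered by \cite[Theorem 1.2]{CMS}. This recovers the theorem of Mont\'ufar and Morton without appeal to \cite{CGG}.

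Lemma \ref{lem:allk} has the coefficient $k$ where (\ref{eq:union}) calls for $k+1$. Proposition \ref{prop:key} closes this gap.

\begin{theorem}\label{thm:rank}
If $k\geq2r-3$ then $\rho_k(E)=\tau_{k+1}(E)$.
\end{theorem}

\begin{proof}
Let $I\subseteq E$ be a union of $k+1$ independent sets with $|I|=\tau_{k+1}(E)$. Then $I$ is $(k+1)$-sparse. By (\ref{eq:chain}) and $\rho_k(I)\leq\rho_k(E)$, it suffices to show that $\rho_k(I)=|I|$.

Suppose that $\rho_k(I)<|I|$. Corollary \ref{cor:U}, applied to $I$, provides a space of relations $U\subseteq\C^I$ with $\dim U>kd$, where $d=d(U)$. We claim that its support $S$ satisfies $\rk S\leq d$. This is clear if $d=r$. If $d\leq r-1$, then $k\geq2d-1$, and the claim follows from Proposition \ref{prop:key}. Now (\ref{eq:relations}) and sparsity give
$$\dim U\ \leq\ |S|-\rk S\ \leq\ k\rk S\ \leq\ kd ,$$
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
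Recall that $\dim M^k_E=\rho_k(E)-1$. The first assertion follows from Theorem \ref{thm:rank}, as $2r-3\leq2n-1$. If $E$ contains $2n$ disjoint bases, then $\rho_{2n-1}(E)=\tau_{2n}(E)=2nr$. By (\ref{eq:down}) and (\ref{eq:chain}), we get $\rho_k(E)=(k+1)r=\tau_{k+1}(E)$ for all smaller $k$ as well. Finally, Lemma \ref{lem:allk} and (\ref{eq:union}) give $\rho_k(E)\geq\tau_{k+1}(E)-(r-1)$ for all $k$. With (\ref{eq:chain}) this proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:half}]
Put $q=2^{n-1}/n$ and $t=\lceil q\rceil-1$. Then $t<q\leq t+1$ and $|E|\geq nq+t$. Let $F\subseteq E$ have rank $j\leq n$, so that $|F|\leq jq$ by (\ref{eq:cube}). For $m\leq t$ we have
$$|E\setminus F|+mj\ \geq\ t+(n-j)q+mj\ \geq\ m(n+1),$$
and for $m\geq t+1$ we have $|E\setminus F|+mj\geq|E|$. Sets of rank $n+1$ contribute at least $m(n+1)$ in (\ref{eq:union}). It follows that $\tau_m(E)=\min\{m(n+1),|E|\}$ for all $m$, and that $\tau_t(E)=t(n+1)$. So $E$ contains $t$ disjoint bases. For $n\geq9$ we have $2^{n-1}>2n^2$ and hence $t\geq2n$. Therefore (\ref{eq:main}) holds for all $k$, which proves the dimension formula.

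To see that the bound is sharp, let $E$ consist of a facet $F$ of the cube and $t-1$ further vertices, and take $k=t-1$. Then $\rho_k(E)\leq|E\setminus F|+t\rk F=t-1+tn$. This is smaller than $(k+1)(n+1)=tn+t$, and also smaller than $|E|=t-1+qn$.
\end{proof}

\section{Combinatorics of State Spaces}

For $k\geq2n-1$, Theorem \ref{thm:main} turns questions about the RBM into questions about packing and covering by simplices. These can be answered deterministically, in time polynomial in the size of $E$, by Edmonds' matroid partition algorithm \cite{Edm}. We spell out two such questions. An {\em invariant} is a non-zero homogeneous polynomial in the $p(v)$ that vanishes on $M^k_n$.

\begin{corollary}\label{cor:invariants}
Let $k\geq2n-1$ and $\emptyset\neq E\subseteq\{0,1\}^n$.
\begin{itemize}
\item The parameters $(W,b,c)$ are generically locally identifiable from the conditional distribution on $E$ if and only if $E$ contains $k+1$ disjoint affine bases of $\R^n$.
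\item There is an invariant in the variables $p(v)$, $v\in E$, if and only if $E$ is not $(k+1)$-sparse.
\item If $2^n>(k+1)(n+1)$, then the least number of variables in an invariant is $(k+1)j+1$, where $j$ is the least positive integer with $2^{j-1}>(k+1)j$.
\end{itemize}
\end{corollary}

\begin{proof}
The first property means $\rho_k(E)=(k+1)(n+1)$, and the second means $\rho_k(E)<|E|$. Both statements thus follow from (\ref{eq:main}). For the third, a set $F$ of rank $i$ that violates sparsity satisfies $2^{i-1}\geq|F|>(k+1)i$. So $i\geq j$ and $|F|\geq(k+1)j+1$. Conversely, $j\leq n+1$, and any $(k+1)j+1$ vertices of a $(j-1)$-dimensional face of the cube violate sparsity.
\end{proof}

For instance, take $n=10$ and $k=20$. The dimension of the model shows only that any $232$ of the $1024$ probabilities support an invariant. By Corollary \ref{cor:invariants}, the smallest number of variables in an invariant is exactly $190$.

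The minimum in (\ref{eq:union}) is easy to evaluate when $E$ is symmetric. Call $E$ {\em transitive} if some group of affine transformations permutes it transitively. Binary linear codes, sets of all states of a fixed Hamming weight, and sets of all permutation matrices of a fixed size are transitive. Let $E$ be transitive of rank $r$, and let $F\subseteq E$. Each image of a fixed basis of $E$ under the group meets $F$ in at most $\rk F$ points. Averaging over the induced permutations gives $r|F|/|E|\leq\rk F$. With $\theta=(\rk F)/r$ we get $|E\setminus F|+m\rk F\geq(1-\theta)|E|+\theta mr$, and hence
\begin{equation}\label{eq:transitive}
\tau_m(E)\,=\,\min\{mr,|E|\}\qquad\text{for all }m .
\end{equation}

\begin{corollary}
If $E$ is transitive of rank $r$ and $|E|\geq2r(r-1)$, then $M^k_E$ has dimension $\min\{(k+1)r,|E|\}-1$ for all $k$.
\end{corollary}

\begin{proof}
For $k\geq2r-3$ use Theorem \ref{thm:rank} and (\ref{eq:transitive}). At $k=2r-3$ the minimum equals $(k+1)r$, so (\ref{eq:down}) covers the smaller values of $k$.
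\end{proof}

The next example shows that a threshold linear in $n$ is necessary in Theorem \ref{thm:main}, and that the error bound $n$ has the correct order of magnitude.

\begin{example}\label{ex:pentad}
Let $n\geq4$, and let $E\subset\{0,1\}^n$ be the set of states of Hamming weight one or two. With $e_0=0$, these are the points $e_i+e_j$ for $0\leq i<j\leq n$. The set $E$ has rank $n+1$ and is transitive under permutations of $\{0,\ldots,n\}$. Since $|E|=n(n+1)/2$, formula (\ref{eq:transitive}) gives $\tau_{k+1}(E)=(k+1)(n+1)$ for $k\leq n/2-1$.

The column space $L$ of $A$ consists of the vectors $(\theta_i+\theta_j)_{i<j}$ with $\theta\in\C^{n+1}$. Put $z_0=\sqrt{x_0}$ and $z_i=z_0x_i$, so that $x^a=z_iz_j$. The identity
$$\frac{z_iz_j}{1+z_iz_j}\,\Bigl(z_i+\frac1{z_i}+z_j+\frac1{z_j}\Bigr)\,=\,z_i+z_j$$
shows that $D(x)L\cap L\neq0$. Each hidden node therefore adds at most $n$ to the rank of $\mcA$, and
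$$\rho_k(E)\ \leq\ \tau_{k+1}(E)-k\qquad\text{for }1\leq k\leq n/2-1 .$$
For $n=4$ and $k=1$, the ten probabilities are the off-diagonal entries of a symmetric $5\times5$ matrix of rank at most two. The unexpected invariant is the {\em pentad} of factor analysis \cite{DSS}. \qed
\end{example}

For mixture models there is no threshold of this kind. The following secant variety is classically known to be defective.

\begin{example}\label{ex:secant}
Let $E=\{0,1,2\}\times\{0,1,\ldots,2m\}\subset\Z^2$ with $m\geq2$, and let $k=2m$. This set has $3(k+1)$ points and at most $k+1$ of them are collinear, so it is $(k+1)$-sparse. By Theorem \ref{thm:main}, the model $M^k_E$ is full-dimensional. On the other hand, any $k+1$ points of $(\C^*)^2$ are zeros of a non-zero polynomial of bidegree at most $(1,m)$. Its square has exponents in $E$ and is singular at all these points. By Terracini's lemma, sums of $k+1$ points of $X_0$ are not dense in $\C^E$. So here the RBM has larger dimension than the mixture model to which it is compared in \cite{AMO,MM}. \qed
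\end{example}

We know of no configuration that behaves substantially worse than the one in Example \ref{ex:pentad}. This leaves the following problem open.

\begin{question}
Does (\ref{eq:main}) hold for every finite set $E\subset\Z^n$ and every $k\geq(n+1)/2$?
\end{question}

\end{document}
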